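# Minimizing Charging Delay under Stop and Travel Budgets in Wireless Rechargeable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile reader must charge $N$ sensor nodes in the plane above a common threshold. A node at distance $d$ from a stop receives power $\alpha/(d+\beta)^2$. Fu, Cheng, Gu, Chen and He approximate the minimum charging delay within $(1+\theta)/(1-\varepsilon)$ by solving a linear program with $O((N/\varepsilon)^2)$ variables and then merging stops heuristically. We give an approximation scheme for the trade-off between delay, number of stops and travel. Given budgets $k$ and $L$, our randomized algorithm uses at most $k$ stops and a tour of length at most $(1+\varepsilon)L$. With high probability its delay is at most $1+\varepsilon$ times the least delay achievable within both budgets. For fixed $\varepsilon$, the running time is $N$ times a polylogarithm of $N$ and the network diameter. In particular, the earlier ratio can be met with no more stops than any schedule within $1+\theta$ of the optimum. Without budgets, we show that $O(N/\varepsilon)$ candidate stops suffice, and we compute a $(1+\varepsilon)$-approximation deterministically in time $N/\varepsilon^2$, up to polylogarithmic factors.

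## I. INTRODUCTION

A battery-free sensor node can work only after it has harvested enough energy. When one mobile reader powers a whole network, the reader's stops determine how long the network waits. Fu et al. [1] (journal version [2]) posed the problem of choosing stop locations and durations to minimize this charging delay. They cut the plane into $O((N/\varepsilon)^2)$ regions and solve a linear program (LP) over them. Since the solution can have impractically many stops, they then merge stops by Lloyd's algorithm while the delay grows by at most a factor $1+\theta$.

This design leaves two questions. First, the merging step has no guarantee on the number of stops or the distance traveled, which are the quantities it is meant to reduce. Second, the quadratic bound counts only the variables of a dense LP, which must still be solved.

The first question is difficult because energy accumulates. Under an inverse-square law in the plane, a node can draw a small share of its energy from each of many distance scales. Distant stops therefore cannot be ignored, and the problem does not split into local covering problems.

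Our contributions, all for the planar inverse-square model of [1], are the following. Here $D$ is the diameter of the node set and $\Lambda=\log_2(2N(1+D/\beta)/\varepsilon)$.

- For any stop budget $k$ and travel budget $L$, we approximate the optimal delay within $1+\varepsilon$ in randomized time $N\Lambda^{(1/\varepsilon)^{O(1)}}$. The stop budget is never exceeded, and the travel budget is exceeded by a factor of at most $1+\varepsilon$ (Theorem 1).
- We deduce a merging step with a guaranteed number of stops, and an approximation scheme for the total of charging, stopping and travel time (Corollary 1).
- Without budgets, we reduce the LP to $O(N/\varepsilon)$ variables and obtain ratio $1+\varepsilon$ in deterministic time $N\varepsilon^{-2}\Lambda^{O(1)}$, including the solution of the LP (Theorem 2).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 1 cannot hold with an exact travel budget or with polynomial dependence on $1/\varepsilon$ (Proposition 1).

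Section II fixes the model and Section III develops the algorithms. Section IV assesses the guarantees, Section V reviews earlier work, and Section VI concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. Energy Charging Model

As in [1], the reader charges only while it is stopped, a node at distance $d$ receives power $\alpha/(d+\beta)^2$ with $\alpha,\beta>0$, and every node needs energy $\delta>0$. We measure length in units of $\beta$ and time in units of $\delta\beta^2/\alpha$. The threshold is then $1$, and the power at $x$ from a stop $q$ is

$$P(x,q)=(1+|x-q|)^{-2}.$$

We write $\Delta=1+D$.

### B. Conventions

Running times count operations on real numbers, including floor, square root, logarithm and exponential. In the proofs, $\varepsilon$ is a power of two below a small absolute constant. We prove bounds of the form $1+O(\varepsilon)$ with absolute constants, and the theorems follow by rescaling $\varepsilon$. A set is *$R$-separated* if its points are pairwise at distance at least $R$.

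## III. MAIN DESIGN

### A. Problem Formulation

A *schedule* consists of a finite set $S\subset\mathbb R^2$ of stops, durations $t_q\ge0$, and a closed tour through $S$. Its *delay* is $\sum_q t_q$. It is *feasible* if

$$\sum_{q\in S}t_qP(x,q)\ge1\quad\text{for every node }x.$$

Let $T(k,L)$ be the least delay of a feasible schedule with at most $k$ stops and tour length at most $L$. The optimum studied in [1] is $T^*=T(\infty,\infty)$.

Projecting the stops onto the convex hull of the nodes increases neither the tour length nor any distance from a stop to a node. For fixed stops, a basic optimal solution of the LP has at most $N$ positive durations. Hence the minimum is attained by at most $N$ stops in the hull, and we may assume $k\le N$ and $L\le N\Delta$. Also $1\le T(k,L)\le\Delta^2$. The best single stop is the center of the smallest enclosing disk, which can be found in linear time [3].

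In Sections III-B to III-F we write $T=T(k,L)$.

### B. Setting Stops Aside

We will later add stops to repair a discretized schedule. The following lemma makes room for them.

**Lemma 1:** Either the best single stop has delay $(1+O(\varepsilon))T$, or the following holds for some power of two $R\in[\varepsilon^2/N,\min(D,L)]$. There is a feasible schedule with delay $(1+O(\varepsilon))T$ and tour length at most $L$, whose stop set $S$ lies in the hull, is $R$-separated, has at least two points, and satisfies

$$\frac{\varepsilon^3T}{4R^2}<\min\{|S|,\;k-|S|+1\}.\tag{1}$$

*Proof:* List the stops of an optimal schedule in farthest-point order $q_1,\dots,q_n$ [4]. Let $\lambda_j$ be the distance from $q_j$ to $\{q_1,\dots,q_{j-1}\}$, and put $\lambda_{n+1}=0$. The first $i$ stops are $\lambda_i$-separated, and every stop is within $\lambda_{i+1}$ of one of them. Choose the least $i\ge1$ with

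$$\min(i,n-i)\,\lambda_{i+1}^2\le\varepsilon^3T.$$

Put $S=\{q_1,\dots,q_i\}$ and $\lambda=\lambda_{i+1}$, and shortcut the tour to $S$.

Give the duration of each deleted stop to its nearest point of $S$, and multiply all durations by $(1+\varepsilon)^2$. Then add $4\lambda^2/\varepsilon^2$ at each receiving stop. At most $\min(i,n-i)$ stops receive, so these additions total at most $4\varepsilon T$.

If a node $x$ has $1+|x-q|\ge\lambda/\varepsilon$ for every deleted $q$, the multiplication compensates for the moves. Otherwise some receiving stop $q'$ has $1+|x-q'|\le2\lambda/\varepsilon$, and the addition alone charges $x$. So the new schedule is feasible.

If $i=1$, the first alternative holds. Otherwise, minimality gives $\min(i-1,n-i+1)\lambda_i^2>\varepsilon^3T$. Let $R$ be the power of two in $(\lambda_i/2,\lambda_i]$. This gives (1) and the stated range. ∎

A closed tour through $S$ has length at least $|S|R$. Thus

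$$|S|R\le L\qquad\text{and}\qquad T/R\le4L/\varepsilon^3.\tag{2}$$

The algorithm tries all $O(\Lambda)$ values of $R$.

### C. Contracting Isolated Clusters

Put $\sigma=\max(1,\varepsilon^4R)$, and let $\gamma$ be the largest power of two not exceeding $\varepsilon\min(1,R/N)$. Translate the nodes into $[0,D]^2$. We call the half-open cells of the grid $\gamma\mathbb Z^2$ *leaves*, and their centers *lattice points*.

If $\sigma>1$, join two nodes whenever their distance is at most $\varepsilon R$. A component is an *island* if its smallest enclosing disk has radius at most $\varepsilon^3R$. If $\sigma=1$, there are no islands. The components can be read from a Euclidean minimum spanning tree in $O(N\log N)$ time.

We replace the nodes by *sites*:

- An island with enclosing radius $\rho$ becomes one site $x$ at the center of its disk, with $a_x=1+\rho$ and $b_x=1+\varepsilon^3R$.
- Every other node becomes a site with $a_x=b_x=1$.

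Each site is then moved to the center of its leaf. Define

$$P'(x,q)=\begin{cases}a_x^{-2}&q=x,\\ (b_x+|x-q|)^{-2}&q\ne x.\end{cases}$$

A node $v$ represented by $x$ has $|v-x|\le a_x-1+\gamma$, so

$$P(v,q)\ge(1+\varepsilon)^{-2}P'(x,q)\quad\text{for all }q.\tag{3}$$

The next lemma shows that distances below $\sigma$ matter only for an island that has its own stop. Write

$$d(x,q)=\max\{\sigma,\;1+|x-q|\}.$$

**Lemma 2:** The second schedule of Lemma 1 can be changed into an $R/2$-separated schedule $(S,t)$ on lattice points, with the same number of stops, delay $(1+O(\varepsilon))T$ and tour length at most $(1+4\varepsilon)L$, that has the following properties. Some island sites are *anchored*: they coincide with distinct stops, their *anchors*. The remaining sites are *free*. For every site $x$:

(a) $b_x-1\le2\varepsilon|x-q|$ for every stop $q$ that is not the anchor of $x$;

(b) $A_x+\sum_q t_q/d(x,q)^2\ge1$, where the sum omits the anchor of $x$, and $A_x=t_x/a_x^2$ if $x$ is anchored and $A_x=0$ otherwise.

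*Proof:* We first work with the positions before rounding to the lattice. If $\sigma=1$, nothing needs to change at this stage. Assume $\sigma=\varepsilon^4R>1$.

An island center is at distance at least $\varepsilon R/2$ from every other site. Move each stop that is within $\varepsilon^2R$ of an island center to that center, and make it the anchor. This is unambiguous, and no center receives two stops. Write $q'$ for the new position of $q$.

For each site $x$, choose a node $v$ that it represents. If $x$ has anchor $q'$, choose the node of the island farthest from $q$, so that $a_x\le1+|v-q|$. For a stop that is not the anchor of $x$, we have $|x-v|\le\varepsilon|x-q'|$ and $|q-q'|\le2\varepsilon|x-q'|$. Hence $|v-q|\ge(1-3\varepsilon)|x-q'|$. After multiplying the durations by $(1-3\varepsilon)^{-2}$, inequality (b) holds with $1+|x-q|$ in place of $d(x,q)$.

We now drop the primes and pass to $d$. Suppose $1+|x-q|<\sigma$ for a stop $q$ that is not the anchor of $x$. Then $x$ is a node outside all islands, and every other stop is at least $R/2$ away from $x$. If $t_q\ge\sigma^2$, the term of $q$ alone gives (b).

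If $t_q<\sigma^2$, follow the component of $x$ until it leaves the disk of radius $\varepsilon^3R$ around $x$. This yields a node $y$, also outside all islands, with $\varepsilon^3R<|x-y|\le2\varepsilon R$. Since $|y-q|\ge\sigma/(2\varepsilon)$, the stop $q$ gives $y$ at most $4\varepsilon^2$. The other stops give $y$ at least $1-4\varepsilon^2$, and so they give $x$ at least $(1-4\varepsilon)^2(1-4\varepsilon^2)$. Another factor $1+O(\varepsilon)$ establishes (b).

Finally, round sites and stops to lattice points. This changes each $d(x,q)$ by at most $2\gamma\le2\varepsilon d(x,q)$, which one more such factor absorbs. An island site remains at least $\varepsilon^2R/2$ from every stop other than its anchor, which gives (a). Each stop has moved at most $2\varepsilon R$ in all. The separation follows, and so does the tour bound, by (2). ∎

### D. Discretizing Charging Power and Travel

Let $2^h$ be the least power of two that is at least $\Delta$. Choose a shift $\omega$ uniformly from $(\gamma\mathbb Z\cap[0,2^h))^2$. Split the root $[0,2^{h+1})^2-\omega$ recursively into four half-open *squares*, down to the leaves. There are $n_0=O(\Lambda)$ levels.

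For a power of two $m\ge2$, divide each square into $m\times m$ half-open *$m$-pixels*. Let $Q(p,p')$ be the smallest square containing the points $p$ and $p'$, and let $s$ be its side. Let $|p-p'|_m$ be the supremum of distances between the $m$-pixels of $Q(p,p')$ that contain them. Then

$$|p-p'|\le|p-p'|_m\le\min\{|p-p'|+3s/m,\;\sqrt2\,s\}.\tag{4}$$

Set $m=\varepsilon^{-20}$. Define $\tilde P$ as $P'$, with $|x-q|_m$ in place of $|x-q|$. Thus $\tilde P\le P'$.

When a site and a nearby stop lie on opposite sides of a long boundary, $\tilde P$ can be far smaller than $P'$. Our main structural lemma repairs all such losses within the stop budget. Both lemmas below assume the second alternative of Lemma 1, with its value of $R$.

**Lemma 3:** There is a connected set $H$ of segments between lattice points of $[0,2^h)^2$, independent of $\omega$ and of total length $O(L/\varepsilon^{12})$, with the following property. With probability at least $9/10$, there is a schedule such that:

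- it has at most $k$ stops and delay $(1+O(\varepsilon))T$;
- every site receives energy at least $1$ under $\tilde P$;
- its stops include $S$ and are vertices of a closed walk $W$ along $H$ of length at most $(1+O(\varepsilon))L$.

Set $g=\varepsilon^{-13}$, and let $m'$ be the least power of two that is at least $\Lambda g^2$. A *route* is a cyclic sequence of points, and consecutive points form a *link*. Its *pixel length* is the sum of $|p-p'|_{m'}$ over its links. It is *light* if, for every square, at most $16(g+1)$ links have exactly one end in that square.

**Lemma 4:** With probability at least $4/5$, the following holds simultaneously for all closed walks $W$ along $H$ that visit at least two leaves. Some light route has a point in every leaf visited by $W$ and has pixel length at most $|W|+O(\varepsilon L)$.

Lemma 4 must cover all walks at once, because the walk of Lemma 3 depends on the shift. Both proofs are in Appendix A.

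### E. Selecting Stops by Dynamic Programming

Put $\zeta=\varepsilon/n_0$. Let $V$ consist of $0$ and the powers of $1+\zeta$ in $[2^{-c\Lambda},2^{c\Lambda}]$, for a large constant $c$. Durations and lengths are rounded up to $V$, and combinations that exceed its range are discarded. The distance between two pixels means the supremum of distances between their points.

A *state* of a square $Q$ has four parts:

1. For each $m$-pixel $\pi$, a value $\mu(\pi)\in V$ recording the duration spent in $\pi$.
2. For each $m$-pixel $\pi$ and each $b\in\{1,1+\varepsilon^3R\}$, a value $f_b(\pi)\in\{0,\zeta,2\zeta,\dots,1\}$. This is the energy promised, from stops outside $Q$, to sites in $\pi$ with $b_x=b$.
3. A *trace*. This is either the symbol "closed", meaning that the whole route is in $Q$, or a list of at most $8(g+1)$ pairs of $m'$-pixels. Each pair gives the ends of a *run*, a maximal sequence of consecutive route points in $Q$.
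4. A value in $V$ recording the pixel length of the links with both ends in $Q$.

For each state, the table stores the fewest stops with which it can be built by the following rules.

*Leaves.* Choose a duration $t\in V$ at the center, which determines $\mu$. If $t>0$, one stop is counted and the trace must be nonempty. The trace is never closed. The length is the rounded sum of the distances between the paired pixels. Every site $x$ in the leaf, lying in pixel $\pi$, must satisfy $f_{b_x}(\pi)+t/a_x^2\ge1$.

*Other squares.* Choose states for the four children. Each $\mu(\pi)$ is the rounded sum of the children's values inside $\pi$.

Next choose links joining ends of runs in different children, using each end at most once. They must produce either disjoint paths, whose ends give the trace of $Q$, or one cycle containing all runs, in which case $Q$ is closed. A closed child is allowed only if the other three traces are empty, and then $Q$ is closed. The length is the rounded sum of the children's lengths and the lengths of the new links, measured between $m'$-pixels of $Q$.

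Finally, let $Q'$ be a child with promises $f'$, and let its $m$-pixel $\pi'$ lie in the $m$-pixel $\pi$ of $Q$. For all such $Q',\pi'$ and both $b$, we require

$$f'_b(\pi')\le f_b(\pi)+\zeta+\sum_{\pi''\not\subset Q'}\frac{\mu(\pi'')}{(b+\operatorname{dist}(\pi,\pi''))^2},\tag{5}$$

where $\pi''$ ranges over $m$-pixels of $Q$.

A root state is *accepted* if it is closed, has $f=0$, uses at most $k$ stops, and records length at most $(1+c'\varepsilon)L$, for a large constant $c'$.

**Lemma 5:** An accepted state yields a feasible schedule with at most $k$ stops, tour length $(1+O(\varepsilon))L$ and delay at most $(1+O(\varepsilon))\sum_\pi\mu(\pi)$. If the events of Lemmas 3 and 4 occur, some accepted state has $\sum_\pi\mu(\pi)\le(1+O(\varepsilon))T$.

*Proof:* Recorded durations and lengths are at least the unrounded ones, and exceed them by a factor of at most $(1+\zeta)^{n_0}\le e^\varepsilon$.

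For the first claim, add up (5) from the leaf of a site to the root. Each stop outside the leaf is counted once, in the smallest square containing both the stop and the site. The energy $E$ of the site under $\tilde P$ therefore satisfies $1\le\varepsilon+e^\varepsilon E$. By (3), multiplying the durations by $1+O(\varepsilon)$ charges all nodes.

Place each end of a leaf run anywhere in its pixel. This gives a closed route, no longer than the recorded length, that meets every leaf containing a stop. Visiting the centers of these leaves adds at most $2\gamma k\le2\varepsilon R\le2\varepsilon L$.

For the second claim, round the durations of Lemma 3 up to $V$. This costs a factor $1+\zeta$ and an additive $N2^{-c\Lambda}\le\varepsilon T$. Take the route of Lemma 4, and replace each run inside a leaf by one link between its possibly equal ends, as is done in the proof of that lemma. These choices determine parts 1, 3 and 4 of every state.

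Pixels of ancestors are unions of pixels of $Q$, as far as they meet $Q$. Hence the energy reaching a point of $Q$ from outside, under $\tilde P$, depends only on its pixel and on $b$. Let $f_b$ be this energy, capped at $1$ and rounded up to a multiple of $\zeta$. Then (5) and the leaf conditions hold, and the root state is accepted. ∎

### F. Putting the Steps Together

The algorithm has four steps:

1. Compute the best single stop.
2. For each power of two $R\in[\varepsilon^2/N,\min(D,L)]$, construct the sites.
3. For $O(\log 2N)$ independent shifts, fill the table and recover an accepted state of least recorded duration, if there is one.
4. Return the schedule of least delay among those found.

**Theorem 1:** Let $k\ge1$, $L\in[0,\infty]$ and $0<\varepsilon\le1/2$. In time $N\Lambda^{(1/\varepsilon)^{O(1)}}$, the algorithm returns a feasible schedule with at most $k$ stops and tour length at most $(1+\varepsilon)L$. With probability at least $1-1/N$, its delay is at most $(1+\varepsilon)T(k,L)$.

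*Proof:* By Lemma 5, every schedule considered is feasible and meets the bounds on stops and length. If Step 1 is not already good enough, then for the $R$ of Lemma 1 each shift succeeds with probability at least $7/10$, by Lemmas 3–5. Repetition reduces the failure probability below $N^{-3}$.

Each square has $(\Lambda/\varepsilon)^{O(m^2+g)}$ states and transitions. Only $O(N\Lambda)$ squares contain a site. All other squares of a given level are translates of one another with identical rules, so they share one table. To recover the stops in cyclic order, we expand only the $O(N\Lambda)$ squares that contain a stop. ∎

**Corollary 1:** Each of the following can be computed with the same form of running time and with probability at least $1-1/N$.

(i) For $\theta\ge0$, a feasible schedule with delay at most $(1+\theta)(1+\varepsilon)T^*$ and with no more stops than any feasible schedule of delay at most $(1+\theta)T^*$.

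(ii) For $c_1,c_2\ge0$, a feasible schedule minimizing, within a factor $1+\varepsilon$,

$$\text{delay}+c_1\cdot(\text{number of stops})+c_2\cdot(\text{tour length}).$$

*Proof:* (i) Take $L=\infty$. Running with $k=N$ gives $\hat T\in[T^*,(1+\varepsilon)T^*]$. Say that $k$ *passes* if the returned delay is at most $(1+\theta)(1+\varepsilon)\hat T$. Let $k_\theta$ be the fewest stops that achieve delay at most $(1+\theta)T^*$. If all calls succeed, every tested $k\ge k_\theta$ passes. Binary search finds a passing $k$ such that $k=1$ or $k-1$ failed. Hence $k\le k_\theta$.

(ii) A tour shorter than $\varepsilon$ can be collapsed to one stop at a factor $(1+\varepsilon)^2$ in delay. Otherwise, try all $k=\lfloor(1+\varepsilon)^i\rfloor\le2N$ and $L=\varepsilon(1+\varepsilon)^j\le2N\Delta$ with $i,j\ge0$. One pair bounds the stop count and length of an optimal schedule from above, each within a factor $1+\varepsilon$. ∎

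### G. A Faster Design without Budgets

Without budgets, the search space can be made much smaller than the enclosing disk used in [1]. Call a node *tight* if it receives energy exactly $1$.

**Lemma 6:** In a schedule attaining $T^*$, every stop of positive duration is within $1/2$ of a tight node. Every cell of the unit grid contains total duration at most $9$.

*Proof:* At distance $s>0$ from $x$, the Hessian of $P(x,\cdot)$ has eigenvalues

$$\frac{6}{(1+s)^4}\qquad\text{and}\qquad-\frac{2}{s(1+s)^3}.\tag{6}$$

Their sum is positive when $s>1/2$. Suppose no tight node is within $1/2$ of the stop $q$. Split its duration equally among the four points $q\pm(\xi,0)$ and $q\pm(0,\xi)$. For small $\xi$, all tight nodes gain energy and the others stay above $1$. All durations can then be reduced, a contradiction.

A cell containing such a stop lies within $1/2+\sqrt2$ of a tight node. Its total duration is therefore at most $(3/2+\sqrt2)^2<9$. ∎

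Let $C$ contain all nodes and, for each node $x$ and each power of two $r\in[\varepsilon,1]$, the points of $(\sqrt{\varepsilon r}/8)\mathbb Z^2$ within $2r$ of $x$. Each pair $(x,r)$ contributes $O(r/\varepsilon)$ points, so $|C|=O(N/\varepsilon)$.

**Lemma 7:** Some feasible schedule on $C$ has delay $(1+O(\varepsilon))T^*$ and duration at most $100$ in each unit cell.

*Proof:* Let $q$ be an optimal stop, at distance $s\le1/2$ from its nearest node. If $s\le\varepsilon$, move it to that node. Otherwise take the power of two $r\in[s,2s)$ and the cell of the corresponding grid that contains $q$. Its corners are within $\sqrt{2\varepsilon r}/8\le s/2$ of $q$ and belong to $C$. Distribute the duration among them with barycenter $q$.

For any node $x$, the linear Taylor terms cancel. By (6), the Hessian eigenvalues on this cell are at least $-8P(x,q)/s$. The relative loss of energy is thus at most $\frac12\cdot\frac8s\cdot\frac{\varepsilon r}{32}\le\varepsilon/4$.

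Multiplying all durations by $(1+\varepsilon)^2$ restores feasibility. No duration moves farther than $1/4$, so each unit cell holds at most $81(1+\varepsilon)^2\le100$. ∎

**Theorem 2:** For $0<\varepsilon\le1/2$, an explicit set of $O(N/\varepsilon)$ candidate stops supports a feasible schedule with delay at most $(1+\varepsilon)T^*$. Such a schedule can be computed deterministically in time $N\varepsilon^{-2}\Lambda^{O(1)}$.

The first statement is Lemma 7. The algorithm is given in Appendix B.

## IV. EVALUATION

This evaluation is analytical, and we report no simulations.

### A. Comparison of Guarantees

| Design | Delay | Stops | Tour | Complexity |
|---|---|---|---|---|
| Fu et al. [1] | $\frac{1+\theta}{1-\varepsilon}T^*$ | heuristic | no guarantee | LP with $O((N/\varepsilon)^2)$ variables |
| Theorem 1 | $(1+\varepsilon)T(k,L)$ | $\le k$ | $\le(1+\varepsilon)L$ | time $N\Lambda^{(1/\varepsilon)^{O(1)}}$ |
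| Corollary 1(i) | $(1+\theta)(1+\varepsilon)T^*$ | $\le k_\theta$ | no guarantee | time $N\Lambda^{(1/\varepsilon)^{O(1)}}$ |
| Theorem 2 | $(1+\varepsilon)T^*$ | $O(N/\varepsilon)$ | no guarantee | $O(N/\varepsilon)$ variables, time $N\varepsilon^{-2}\Lambda^{O(1)}$ |

The count in [1] treats $\log\Delta$ as a constant, and the appendix of [1] proves the ratio only for a single stop. On the other hand, its discretization applies to other decreasing power laws, while our proofs use the inverse-square law. The exponent of $\Lambda$ in Theorem 1 is very large, so that theorem establishes approximability and is not a practical algorithm as it stands.

### B. Limits on Further Improvement

**Proposition 1:** Fix an integer $c\ge1$. It is NP-hard to find a feasible schedule with tour length at most $(1+\frac1{10N})L$ and delay at most $N^c\,T(N,L)$, even when $\Delta$ is polynomial in $N$.

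*Proof:* Deciding whether a connected grid graph has a Hamiltonian cycle is NP-complete [5]. Scale its $N$ vertices by $s=10N^{c+2}$, use them as nodes, and set $L=Ns$. If there is a Hamiltonian cycle, then $T(N,L)\le N$, so the returned delay is at most $N^{c+1}$.

Conversely, a feasible schedule with delay at most $N^{c+1}$ has a stop within $N^{(c+1)/2}\le s/(10N)$ of every node. Adding detours to the returned tour gives a tour of the nodes of length at most $(N+0.3)s$. This is less than $(N-1+\sqrt2)s$, so the tour is a Hamiltonian cycle. ∎

The proposition uses a finite travel budget and makes no claim about the stop budget alone.

## V. RELATED WORK

Earlier work falls into two groups: the planning of charging and covering, and the algorithmic tools that we use.

The charging delay problem is due to *Fu et al.* [1], [2]. *Lin et al.* [6] formulate an LP for directional chargers. *Xu et al.* [7] minimize the longest delay of several chargers that each charge multiple nearby nodes at once. Additive fading also appears in the illumination problems of *Eisenbrand et al.* [8] and *Ernestus et al.* [9].

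The closest approximation schemes concern covering by disks. *Bilò et al.* [10] give one for a bounded number of disks with superlinear radius costs. *Alt et al.* [11] give one for tour length plus a fixed multiple of the sum of radii. In both, each point is served by a single disk. We know of no earlier approximation scheme with a stop or travel budget when energy accumulates from all stops.

Among the tools, the shifted quadtree and the representation of tours by traces are due to *Arora* [12]. Patching a fixed graph, and hence all tours in it, is an idea of *Rao and Smith* [13]. The gap-based patching rule in Lemma 4 appears in *Kisfaludi-Bak et al.* [14]. *Cohen-Addad et al.* [15] repair badly cut clients in clustering and recover the extra centers by removing others, which is the model for our use of spare stops. Our packing estimate is the Vitali argument behind the Hardy–Littlewood maximal inequality. What we add is its combination with a fourth-moment bound across distance scales, together with Lemmas 1 and 2, which fit the repairs into both budgets. Appendix B uses the separated expansions of the fast multipole method [16] and *Nemirovski's* mirror-prox method [17].

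## VI. CONCLUSION

In the planar inverse-square model, charging delay has a randomized approximation scheme that respects any stop budget and exceeds a travel budget by an arbitrarily small factor. For fixed accuracy and polynomially bounded diameter, it runs in near-linear time. Without budgets, $O(N/\varepsilon)$ candidate stops suffice and the dependence on the accuracy is polynomial. A practical dependence on $\varepsilon$ for the budgeted problem remains open.

## APPENDIX

### A. Proofs for the Approximation Ratio

*Proof of Lemma 3:* Start from the schedule $(S,t)$ of Lemma 2. Steps 1–3 do not involve the shift.

*Step 1: Groups.* For an anchored site put $r(x)=R/2$. For a free site, let $r(x)$ be the largest power of two $r$ with

$$\sum_{q:\,d(x,q)\ge r}t_q/d(x,q)^2\ge1-\varepsilon.$$

In both cases $r(x)\ge\sigma$. Call a stop *far* from $x$ if $d(x,q)\ge r(x)$. For an anchored site, the far stops are exactly those other than its anchor. For a free site, Lemma 2(b) and maximality give

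$$\sum_{q:\,d(x,q)<2r(x)}t_q/d(x,q)^2>\varepsilon.\tag{7}$$

Each anchored site is the *leader* of a group containing only itself. Process the free sites in nonincreasing order of $r$. An ungrouped site $z$ becomes a leader and takes all ungrouped free sites within distance $\varepsilon r(z)$. Let $B_z$ be the open disk of radius $\varepsilon r(z)/2$ around $z$. These disks are disjoint among free leaders and among anchored leaders, so no point lies in more than two.

*Step 2: Packing.* Let $Z$ be a set of leaders. Suppose each $z\in Z$ is the center of a disk of radius $\rho_z\ge r(z)$ containing total duration at least $\lambda\rho_z^2$. We claim that

$$\sum_{z\in Z}r(z)^2=O\big(T/(\lambda\varepsilon^2)\big).\tag{8}$$

Select disjoint disks from this family greedily, largest first. Their squared radii sum to $O(T/\lambda)$. Tripling the selected disks covers the whole family, and hence every $B_z$ with $z\in Z$. Comparing areas proves (8).

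For a leader $z$, put

$$U_z=A_z+\sum_{q\text{ far}}t_q/d(z,q)^2\ge1-\varepsilon.$$

A far stop has *scale* $\ell\ge0$ if $2^\ell\le d(z,q)<2^{\ell+1}$. Let $w_\ell$ be the fraction of $U_z$ contributed by scale $\ell$, and let $\tau(z)=\max_\ell w_\ell\le1$.

If $w_\ell>\lambda$, the disk of radius $2^{\ell+1}\ge r(z)$ around $z$ contains duration at least $\lambda4^\ell/2$. By (8),

$$\sum_z r(z)^2\tau(z)^2=\int_0^1 2\lambda\sum_{z:\,\tau(z)>\lambda}r(z)^2\,d\lambda=O(T/\varepsilon^2).\tag{9}$$

*Step 3: The set $H$.* The *corners* of a group are the corners of its axis-parallel bounding box. They are lattice points, and there are at most four. Let $H$ consist of the tour of $S$ and, for each free leader $z$, the segments from the stop nearest to $z$ to the corners of its group. By (7), each of these has length at most $3r(z)$. We bound $\sum r(z)$ over free leaders in two cases.

Suppose some stop has $d(z,q)<\varepsilon r(z)/4$. Then $r(z)>4/\varepsilon$, so the far stops, of which there is at least one, lie outside $B_z$. The tour therefore has length at least $\varepsilon r(z)/4$ inside $B_z$. By disjointness, these leaders have $\sum r(z)=O(L/\varepsilon)$.

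For every other free leader, (7) shows that the disk of radius $2r(z)$ contains duration at least $\varepsilon^3r(z)^2/16$. By (8), these leaders have $\sum r(z)^2=O(T/\varepsilon^5)$. Since $r(z)\ge\varepsilon^4R$, inequality (2) gives $\sum r(z)=O(L/\varepsilon^{12})$.

Thus $H$ has total length $O(L/\varepsilon^{12})$.

*Step 4: Bad leaders.* Let $u=19\log_2(1/\varepsilon)$, so that $m=2^u/\varepsilon$. Fix a leader $z$. The binary digits in positions $0,\dots,h-1$ of the two coordinates of $z+\omega$ are independent and uniform.

For $\ell+u\le h$, let $X_\ell=1$ if, in at least one coordinate, the digits in positions $\ell+1,\dots,\ell+u-1$ are all equal. Let $X_\ell=0$ in all other cases. These variables have three properties:

- $\Pr[X_\ell=1]\le\nu:=2^{3-u}$.
- Variables whose indices are congruent modulo $u$ are mutually independent.
- If $X_\ell=0$, all points of the root at distance less than $2^{\ell+1}$ from $z$ lie in one square of side at most $2^{\ell+u}$. When $\ell+u>h$, that square is the root.

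Call $z$ *bad* if $Y=\sum_\ell w_\ell X_\ell>\varepsilon$. Within one residue class, the centered sum has fourth moment at most

$$\nu\sum_\ell w_\ell^4+3\Big(\nu\sum_\ell w_\ell^2\Big)^2\le4\nu\,\tau(z)^2,$$

because $\sum w_\ell\le1$. Minkowski's inequality over the $u$ classes gives $\mathbb E(Y-\mathbb EY)^4\le4u^4\nu\tau(z)^2$. Since $\mathbb EY\le\nu\le\varepsilon/2$,

$$\Pr[z\text{ is bad}]\le64u^4\nu\,\tau(z)^2/\varepsilon^4.$$

By (9), the expected sum of $r(z)^2$ over bad leaders is $O(u^4\varepsilon^{13}T)$. For small $\varepsilon$, Markov's inequality shows that with probability at least $9/10$,

$$\sum_{z\text{ bad}}r(z)^2\le\varepsilon^{12}T.\tag{10}$$

*Step 5: Charging the sites.* Let $x$ belong to the group of a leader $z$ that is not bad. Let $q$ be far from $z$, with scale $\ell$ and $X_\ell=0$. We have $|x-z|\le\varepsilon r(z)\le\varepsilon2^\ell$ and $|q-z|<2^{\ell+1}$. So $Q(x,q)$ has side at most $2^{\ell+u}$. By Lemma 2(a) and (4),

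$$b_x+|x-q|_m\le1+(1+2\varepsilon)|x-q|+3\varepsilon2^\ell\le(1+O(\varepsilon))\,d(z,q).$$

The anchor term, if any, is unchanged. Thus $x$ receives at least $(1-O(\varepsilon))(1-Y)U_z\ge1-O(\varepsilon)$ under $\tilde P$. Multiplying all durations by $1+O(\varepsilon)$ charges all such sites.

For each bad leader $z$, put $r=r(z)$ and add duration $16r^2$ at each corner of its group. The sides of the bounding box are shorter than $r$. Hence each site $x$ of the group shares a square of side at most $r$ with some corner.

We also have $b_x\le2r$. For an anchored site this is $1+\varepsilon^3R\le R$. For a free site it follows from Lemma 2(a), since (7) provides a stop within $3r$ of $x$. By (4), that corner gives $x$ energy at least $16r^2/(2r+\sqrt2r)^2>1$.

*Step 6: The budgets.* Assume (10). The added delay is at most $64\varepsilon^{12}T$. Since $r(z)\ge\varepsilon^4R$, the number of new stops is at most

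$$4\varepsilon^4T/R^2\le\varepsilon^3T/(4R^2)<k-|S|+1$$

by (1). This number is an integer, so there are at most $k$ stops in total.

The only corner of an anchored group is its anchor. We reach the other new stops by going out and back along their segments in $H$. By (2) and (10), the added length is

$$O\Big(\sum_{z\text{ bad}}r(z)\Big)=O(\varepsilon^8T/R)=O(\varepsilon^5L).\qquad∎$$

*Proof of Lemma 4:* Let $M=O(L/\varepsilon^{12})$ be an upper bound on the length of $H$, with $M\ge\gamma$. Translate $H$ by a tiny fixed vector so that no segment meets a leaf corner and every endpoint stays in its leaf. Then $H$ crosses the lines of the leaf grid at most $\sqrt2M/\gamma$ times.

*Step 1: Two events.* A *wall* is the common side of two sibling squares. On a wall of length $s$, divide the crossings of $H$ into maximal *chains* in which consecutive gaps are at most $s/g$.

A fixed grid line carries a wall of length at least $y$ with probability at most $\gamma/y$. A gap of length $e>0$ between consecutive crossings on that line therefore lies within a chain with probability at most $\gamma/(ge)$. So the expected total span of all chains is at most $\sqrt2M/g$. With probability at least $9/10$, it is at most $15M/g$.

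Next take the power of two $s\in[20M,40M)$. If $s\le2^h$, the grid of side $s$ cuts the bounding box of $H$ with probability at most $2M/s\le1/10$. Otherwise the root has side at most $s$. Hence, with probability at least $9/10$, the set $H$ lies in one square of side less than $40M$.

Assume both events. Neither depends on $W$.

*Step 2: Patching.* For each crossing of $W$, counted with multiplicity, create two vertices at a tiny distance $\xi$ on opposite sides of the wall. Join them by a crossing edge, and join successive crossings by a straight edge inside their common leaf. This is a cycle with a vertex in every leaf visited by $W$. Its length is at most $|W|+o(1)$ as $\xi\to0$.

Consider a chain used by $W$. Let $p_1,\dots,p_n$ and $p'_1,\dots,p'_n$ be its vertices on the two sides, in order along the wall. Replace its crossing edges by the path

$$p_n,\dots,p_1,p'_1,\dots,p'_n.$$

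The graph stays connected. The vertices of odd degree lie on this path and are even in number. Pair them consecutively along the path, and double the edges between each pair. All degrees are now even, and the added length is at most four times the span of the chain, plus $o(1)$.

After treating all chains, take an Euler tour. Replace each run inside a leaf by one link between its ends, repeating the point if the run has only one. The resulting route has length at most $|W|+O(M/g)$.

*Step 3: Lightness.* Only edges of the new paths can leave a square $Q$. A path with a vertex in $Q$ either lies entirely in $Q$ or belongs to a wall that contains a side of $Q$. There are at most four such walls. On each, at most $g+1$ chains have a crossing on that side. The vertices of such a path that lie in $Q$ are consecutive, so at most two of its edges leave $Q$, each with multiplicity at most two. The total is at most $16(g+1)$.

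*Step 4: Pixel length.* By lightness, each square $Q$ has $O(g)$ links with $Q(p,p')=Q$. Such links occur only in squares that meet $H$ and have side $s<40M$. Since $H$ is connected, it meets $O(1+M/s)$ squares of side $s$. By (4), each level adds $O(gM/m')$ to the length. Over all levels this is $O(\Lambda gM/m')=O(M/g)=O(\varepsilon L)$. ∎

### B. Proof of the Running Time in Theorem 2

Let $K$ be the matrix with entries $P(x,q)$, for nodes $x$ and candidates $q\in C$. Let $n$ be the number of unit cells containing a node. The candidates lie in $O(n)$ cells.

*Step 1: A penalized problem.* Let $\mathcal T$ be the set of $t\ge0$ on $C$ with sum at most $100$ in each cell. Let $\mathcal Y$ be the set of $y\ge0$ on the nodes with sum at most $6$ in each cell. Define

$$F(t)=\max_{y\in\mathcal Y}\big[\mathbf 1^{\mathsf T}t+y^{\mathsf T}(\mathbf 1-Kt)\big]=\mathbf 1^{\mathsf T}t+6\sum_I\max_{x\in I}\big(1-(Kt)_x\big)_+,$$

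where $I$ ranges over the cells containing nodes. Lemma 7 gives $\min_{\mathcal T}F\le(1+O(\varepsilon))T^*$.

Conversely, any $t\in\mathcal T$ yields a feasible schedule on $C$ of delay $F(t)$. In each cell, add six times the largest deficit at one of its nodes. This suffices because $(1+\sqrt2)^2<6$.

*Step 2: Fast products.* Put $\eta=(\varepsilon/N)^3$. We construct a fixed matrix $\tilde K$ within $\eta$ of $K$ in every entry.

Take a quadtree of side $O(\Delta)$ containing $C$, with $O(\Lambda)$ levels and bottom side at most $\eta/1000$. Start with the pair (root, root). Replace any pair of non-bottom squares of side $s$ whose centers are closer than $100s$ by its sixteen child pairs. Discard pairs with no node in the first square or no candidate in the second. The final pairs partition the matrix entries, and each square occurs in $O(1)$ of them.

For a bottom pair that is still close, the constant $1$ approximates $P$ within $\eta$. For any other pair, let $\rho\ge100s$ be the distance between the centers. Write $|x-q|^2=\rho^2(1+\xi)$. Here $|\xi|\le1/4$, and $\xi$ is a quadratic polynomial in the four coordinates. The function

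$$\xi\mapsto\big(1+\rho\sqrt{1+\xi}\big)^{-2}$$

is analytic and bounded by $1$ in the open complex unit disk, so its Taylor coefficients have modulus at most $1$. Truncating at degree $O(\log(1/\eta))$ gives error at most $\eta$.

The truncation is a sum of $\Lambda^{O(1)}$ terms, each a monomial in $x$ times a monomial in $q$. Products with $\tilde K$ and $\tilde K^{\mathsf T}$ therefore take time $|C|\Lambda^{O(1)}$. Replacing $K$ by $\tilde K$ changes $F$ by $O(\eta n^2)=O(\varepsilon T^*)$.

*Step 3: Number of iterations.* For two unit cells, consider the largest value of $P$ between them. For a fixed cell, the sum of these values over any $O(n)$ distinct cells is $O(\log2n)$, because the $j$-th largest is $O(1/j)$. This has two consequences.

First, summing the constraints of one node per cell gives $T^*=\Omega(n/\log2n)$.

Second, define $\|v\|^2=\sum_I\|v_I\|_1^2$, where $v_I$ is the part of $v$ in cell $I$. The matrix of cell maxima has row and column sums $O(\log2n)$, so its spectral norm is $O(\log 2n)$. Hence, for all real vectors $y$ and $t$,

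$$|y^{\mathsf T}\tilde Kt|\le O(\log2n+n\eta)\,\|y\|\,\|t\|=O(\Lambda)\,\|y\|\,\|t\|.$$

We use the following guarantee of mirror-prox [17]. Consider a convex-concave function on a product of compact convex sets, with gradient $\kappa$-Lipschitz from a norm to its dual. Suppose a regularizer is $1$-strongly convex in that norm and has range $\Theta$. Then $J$ iterations give duality gap $O(\kappa\Theta/J)$. Each iteration uses $O(1)$ gradient evaluations and proximal steps.

With one slack coordinate per cell, $\mathcal T\times\mathcal Y$ is a product of $O(n)$ simplices of constant mass. By Pinsker's inequality, a constant multiple of the sum of their negative entropies is $1$-strongly convex in the norm $(\|t\|^2+\|y\|^2)^{1/2}$. Its range is $O(n\Lambda)$. Its proximal step is a multiplicative update followed by normalization in each cell, which takes linear time.

Since $\kappa=O(\Lambda)$, taking $J=O(\Lambda^3/\varepsilon)$ gives gap $O(\varepsilon n/\Lambda)=O(\varepsilon T^*)$. The total time is $J\,|C|\,\Lambda^{O(1)}=N\varepsilon^{-2}\Lambda^{O(1)}$. Step 1 turns the result into a feasible schedule of delay $(1+O(\varepsilon))T^*$. ∎
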